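# CONVERGENCE AND FLUCTUATIONS OF PATHS FOR PSEUDOCONTRACTIVE MAPPINGS ON NONCONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the path $x_t=Tx_t-tGx_t$ of a pseudocontractive mapping $T$ whose domain need not be convex, where $G$ is strongly accretive and bounded along the path. The path converges strongly as $t\to0$ in every uniformly smooth space that is stable in the sense of Krivine and Maurey. Hence in these spaces, which include $L^p$ for $1<p<\infty$, the Leray–Schauder principle holds for continuous pseudocontractive mappings on the closure of any bounded open set. Both conclusions fail for a nonexpansive mapping in a uniformly convex and uniformly smooth renorming of $\ell^2$. In $L^p$, a path with $G=I$ and $\|x_t\|\le R$ makes at most $\exp(C_pR/\varepsilon)$ jumps of size $\varepsilon$. For $p\ne2$ and large $R/\varepsilon$, nonexpansive mappings on nonconvex subsets of $L^p[0,1]$ attain this bound up to the constant in the exponent, whereas for $p=2$ there are at most $(R/\varepsilon)^2$ jumps.

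*Mathematics Subject Classification:* 47H06, 47H09, 47H10, 47J25, 46B20.

*Keywords:* Pseudocontractive mapping, implicit iterative algorithm, Leray–Schauder condition, stable Banach space, fluctuation, metastability.

## 1. Introduction

Let $X$ be a smooth real Banach space and let $D\subset X$ be nonempty. For $x\neq0$, let $j(x)$ be the functional of norm one with $\langle x,j(x)\rangle=\|x\|$. Put $j(0)=0$ and $J(x)=\|x\|j(x)$. A mapping $T:D\to X$ is *pseudocontractive* if
$$\langle (I-T)x-(I-T)y,\ j(x-y)\rangle\ge0,\quad\forall x,y\in D,$$
and $G:D\to X$ is *$\eta$-strongly accretive*, where $\eta>0$, if
$$\langle Gx-Gy,\ j(x-y)\rangle\ge\eta\|x-y\|,\quad\forall x,y\in D.$$
Nonexpansive mappings are pseudocontractive. A *path* is a family of points $x_t\in D$, indexed by a set of positive parameters, such that
$$x_t=Tx_t-tGx_t. \tag{1.1}$$
The choice $G=I-u$ with $u\in X$ gives the classical approximating curve. The choice $G=I-f$ with a contraction $f$ gives the viscosity method [18].

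In 1967, Browder [3] proved strong convergence of the classical curve for nonexpansive mappings in Hilbert spaces. In 1980, Reich [19] did so in uniformly smooth spaces, and in 2000, Morales and Jung [17] treated continuous pseudocontractive mappings. In 2019, Jung [8] proved strong convergence, in Hilbert spaces, of the general implicit algorithm
$$x_t=P_C[t\gamma Vx_t+(I-t\mu F)T_{r_t}x_t], \tag{1.2}$$
where $T_r$ is the resolvent of a continuous pseudocontractive mapping, $F$ is Lipschitzian and strongly monotone, and $V$ is Lipschitzian. In all these results the underlying set is convex.

Paths also arise without convexity. If $U$ is bounded and open, $u\in U$, and $T:\overline U\to X$ is continuous and pseudocontractive, then the classical curve exists under the *Leray–Schauder condition*
$$Tx-u\ne\lambda(x-u),\quad\forall x\in\partial U,\ \lambda>1 \tag{1.3}$$
(see [15]). In a Hilbert space it converges by a lemma of Crandall and Pazy [6], so $T$ has a fixed point. In general uniformly convex spaces, the fixed point theorems known to us either assume that $U$ is convex [4, 16] or use a different boundary condition [5, 9].

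To measure convergence, let $N_\varepsilon$ be the supremum of all $N$ for which there are parameters
$$t_1>s_1\ge t_2>s_2\ge\dots\ge t_N>s_N\quad\text{with}\quad\|x_{t_k}-x_{s_k}\|\ge\varepsilon\ \text{ for all }k.$$
We call $N_\varepsilon$ the number of *$\varepsilon$-jumps*. Avigad and Rute [2] bounded such numbers for linear ergodic averages. For paths on convex sets, rates of metastability, which are a weaker kind of information, were obtained in [10, 11, 12, 21]. This leads to the following problem.

**Question.** Must a bounded path in a uniformly convex and uniformly smooth space converge when the domain is not convex? If it converges, how many $\varepsilon$-jumps can it make?

We show that the answer to the first part is negative, even for nonexpansive mappings and $G=I$ (Theorem 3.3). It is affirmative in uniformly smooth stable spaces, provided that $G$ is bounded along the path (Theorem 3.1). In $L^p[0,1]$ with $1<p<\infty$ and $p\neq2$, we answer the second part for $G=I$: over all domains in a ball of radius $R$, the worst value of $\ln N_\varepsilon$ has order $R/\varepsilon$ as $R/\varepsilon\to\infty$ (Theorems 3.4 and 3.5). We know of no earlier result of these kinds for nonconvex domains in $L^p[0,1]$, $p\ne2$.

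The upper bound rests on a nonlinear version of the M. Riesz inequality. The idea of testing an ordered sequence against the kernel $1/(l-k)$ comes from work on the triangular projection [14]. Both examples come from one construction, which turns a suitable curve into the path of a nonexpansive mapping on a thin tube.

## 2. Preliminaries and lemmas

If $X$ is uniformly smooth, then $j$ is uniformly continuous on the unit sphere, $\frac12\|\cdot\|^2$ is uniformly Fréchet differentiable on bounded sets with derivative $J$, and
$$\|x+y\|\le\|x\|+\langle y,j(x)\rangle+\varrho(\|y\|/\|x\|)\,\|y\|,\quad x\ne0, \tag{2.1}$$
for a nondecreasing function $\varrho$ with $\varrho(0+)=0$.

Following Krivine and Maurey [13], $X$ is *stable* if
$$\lim_{n,\mathcal U}\lim_{m,\mathcal V}\|a_n+b_m\|=\lim_{m,\mathcal V}\lim_{n,\mathcal U}\|a_n+b_m\|$$
for all bounded sequences and all ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$. For $1<p,q<\infty$, the spaces $L^p$ and $L^p(L^q)$ [13] and the Schatten classes $S_p$ [1] are stable and uniformly smooth.

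**Lemma 2.1.** *Let $T$ be pseudocontractive and let $G$ be $\eta$-strongly accretive. For each $t>0$, (1.1) has at most one solution. If $x_t$ and $x_s$ are solutions with $t>s$, then*
$$\langle Gx_t+Gx_s,\ j(x_s-x_t)\rangle\ge\frac{t+s}{t-s}\,\eta\|x_s-x_t\|. \tag{2.2}$$

*Proof.* Pseudocontractivity gives
$$\langle tGx_t-sGx_s,\ j(x_s-x_t)\rangle\ge0. \tag{2.3}$$
Write $2(tGx_t-sGx_s)=(t-s)(Gx_t+Gx_s)-(t+s)(Gx_s-Gx_t)$ and use strong accretivity. The case $s=t$ gives uniqueness. □

**Lemma 2.2.** ([7]) *If $U\subset X$ is open and $B:U\to X$ is continuous and strongly accretive, then $B(U)$ is open.*

**Lemma 2.3.** ([20]) *For $1<r<\infty$, the operator $(Hb)_k=\sum_{l\ne k}b_l/(l-k)$ is bounded on complex $\ell^r(\mathbb Z)$.*

For $1<p<\infty$, put $p'=p/(p-1)$ and $\varphi(a)=|a|^{p-1}\operatorname{sgn}a$. In $L^p$ we have $\|x\|^{p-1}j(x)=\varphi\circ x$. Constants $C_p$ and $c_p$ are positive, depend only on $p$, and may change from line to line.

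**Lemma 2.4.** *For $a\in\mathbb R^n$, let*
$$(\mathcal Ha)_k=\sum_{l\ne k}\frac{\varphi(a_l-a_k)+\varphi(a_k)}{l-k},\quad1\le k\le n.$$
*Then $\|\mathcal Ha\|_{p'}\le C_p\|a\|_p^{p-1}$.*

*Proof.* Put $\beta=p-1$, $\sigma=\min\{1,\beta\}$ and $\psi(z)=\varphi(z-1)+1-\varphi(z)$. Then
$$\varphi(a_l-a_k)+\varphi(a_k)=\varphi(a_l)+\varphi(a_k)\psi(a_l/a_k),$$
where the last term is read as $0$ if $a_k=0$. The term $\varphi(a_l)$ is handled by Lemma 2.3 with $r=p'$.

The quantity $|\psi(z)|+|z\psi'(z)|$ is $O(|z|^\sigma)$ at $0$ and $O(|z|^{\beta-\sigma})$ at infinity. Choose $r\in(1,2]$ with $r(1-\beta)<1$, so that $\psi'$ is locally in $L^r$. Take a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put
$$\psi_1=\chi\psi,\quad\psi_2=(1-\chi)\psi,\quad\theta_1=\sigma/2,\quad\theta_2=\beta-\sigma/2.$$
Each of the four functions $s\mapsto e^{-\theta_ms}\psi_m(\pm e^s)$ decays exponentially as $|s|\to\infty$, together with its derivative, and so lies in $L^1\cap W^{1,r}(\mathbb R)$. By the Hausdorff–Young and Hölder inequalities, its Fourier transform is integrable. Fourier inversion therefore writes $\psi(z)$, for $z\ne0$, as a sum of four integrals
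$$\int_{\mathbb R}f(\tau)\,(\operatorname{sgn}z)^{\nu}|z|^{\theta+\mathrm i\tau}\,d\tau,\qquad f\in L^1,\quad\nu\in\{0,1\},\quad\theta\in\{\theta_1,\theta_2\}\subset(0,\beta).$$
Also $\psi(0)=0$. Thus $\varphi(a_k)\psi(a_l/a_k)$ is an absolutely convergent superposition of products $u_kv_l$ with $|u_k|=|a_k|^{\beta-\theta}$ and $|v_l|=|a_l|^\theta$. For each product, Hölder's inequality and Lemma 2.3 give
$$\|u\cdot Hv\|_{p'}\le\|u\|_{p/(\beta-\theta)}\|Hv\|_{p/\theta}\le C_p\|a\|_p^{\beta}.$$
Minkowski's inequality completes the proof. □

**Lemma 2.5.** *Let $z_1,\dots,z_n,g_1,\dots,g_n,y\in L^p$ with $\|g_k\|\le\Gamma$. Then*
$$\sum_{k<l}\frac1{l-k}\int(g_k+g_l)\,\varphi(z_l-z_k)\le C_p\,\Gamma\,n\Big(\frac1n\sum_k\|z_k-y\|^p\Big)^{1/p'}.$$

*Proof.* Put $a_k=z_k-y$ and $h_k=\sum_{l\ne k}1/(l-k)$, where $1\le l\le n$. Since $\varphi$ is odd, the left side equals
$$\sum_k\int g_k\sum_{l\ne k}\frac{\varphi(a_l-a_k)}{l-k}=\sum_k\int g_k(\mathcal Ha)_k-\sum_kh_k\int g_k\varphi(a_k).$$
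For the first sum, apply Hölder's inequality and then Lemma 2.4 at each point of the measure space. The second sum is at most $\Gamma\|h\|_p(\sum_k\|a_k\|^p)^{1/p'}$ in absolute value. Finally, $|h_k|\le1+\ln(n/\min\{k,n+1-k\})$, so $\|h\|_p\le C_pn^{1/p}$. □

Let $S\ge3$ be an integer or $\infty$, and read $[a,\infty]$ as $[a,\infty)$. For $0<\kappa\le1$, call a curve $\xi:[0,S]\to X$ *$\kappa$-ascending* if it has a bounded, uniformly continuous derivative and there are a unit vector $v$ and $\delta_0>0$ such that, whenever $s<s'$,
$$\|\xi(s')-\xi(s)\|\ge\delta_0\min\{1,s'-s\},\qquad\langle v,\ j(\xi(s')-\xi(s))\rangle\ge\kappa.$$

**Lemma 2.6.** *Let $X$ be uniformly convex and uniformly smooth. Let $\xi$ be $\kappa$-ascending with $\xi(0)=0$ and $\|\xi(s)\|\le B$. Then there are a connected open set $U\ni0$, contained in the ball of radius $5B/\kappa$ about $0$, and a nonexpansive mapping $T:\overline U\to X$ such that:*

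(i) *for every $t>0$, the equation $x=Tx-tx$ has exactly one solution $x_t$, and $x_t\in U$; in particular, (1.3) holds with $u=0$;*

(ii) *as $t$ decreases, $x_t$ runs in order through a translate of the arc $\xi([1,S-2])$;*

(iii) *if $S=\infty$, then $T$ has no fixed point.*

*Proof.* **Step 1.** We join the curve to the origin. Define $g$ by $g(0)=0$ and $g'(s)=\min\{1,(2-s)_+\}$. Then $g(s)=s$ for $s\le1$ and $g(s)=3/2$ for $s\ge2$. With $R=2B/\kappa$, put
$$\gamma(s)=Rg(s)v+\xi(s-g(s)),\qquad-1\le s\le S+1.$$
Let $b(s)=v$ for $s\le1$ and $b(s)=\gamma(s)/(Rg(s))$ for $s\ge1$. Then $\gamma=Rg\,b$, $\|b-v\|\le\kappa/2$ and $\|\gamma\|\le4B/\kappa$.

For $s<s'$, the chord $\gamma(s')-\gamma(s)$ has the form $d+rv$, where $r\ge0$ and $d$ is zero or a forward chord of $\xi$. The convex function $r\mapsto\|d+rv\|$ has right derivative at least $\kappa$ at $0$. Hence $\|d+rv\|\ge\|d\|+\kappa r$ and $\langle v,j(d+rv)\rangle\ge\kappa$. Consequently there are $0<\delta\le1\le L$ such that, with $h=s'-s>0$,
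$$\begin{gathered}\delta\min\{1,h\}\le\|\gamma(s')-\gamma(s)\|\le L\min\{1,h\},\\ \langle b(s),\ j(\gamma(s')-\gamma(s))\rangle\ge\delta,\qquad\|b(s)\|\le2,\qquad\|b(s')-b(s)\|\le Lh.\end{gathered} \tag{2.4}$$

**Step 2.** We introduce coordinates near $\gamma$. Choose $\theta\in(0,\frac12)$ such that
$$\|j(x+y)-j(x)\|\le\delta/8\quad\text{whenever }\|y\|\le\theta\|x\|.$$
Choose $\omega\in(0,1)$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\theta/2$ imply $\|x+y\|/2\le1-\omega$. Put
$$K=\frac{8L}\delta,\qquad\Lambda=\frac2\omega\Big(1+\frac{3K}\delta\Big),\qquad\iota=\min\Big\{\frac\omega4,\ \frac\delta{16L\Lambda}\Big\}.$$
Let $h_0$ be the reciprocal of an integer, so small that $\gamma'$ varies by at most $\iota\delta/2$ on intervals of length $2h_0$. Let $\ell$ be the piecewise affine interpolant of the functionals $j(\gamma'(kh_0))$, $k\in\mathbb Z$. Then $\|\ell\|\le1$, and $\ell$ is $(2/h_0)$-Lipschitzian. Since $\|\gamma'\|\ge\delta$, we have $\langle\gamma'(\sigma),\ell(s)\rangle\ge(1-\iota)\|\gamma'(\sigma)\|$ for $|\sigma-s|\le h_0$. Integration gives
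$$\langle\gamma(s')-\gamma(s),\ \ell(s'')\rangle\ge(1-\iota)\|\gamma(s')-\gamma(s)\|,\quad0\le s'-s\le h_0,\ \ s''\in\{s,s'\}. \tag{2.5}$$

Put $r=\min\{\iota\delta h_0/2,\ \delta/(8\Lambda)\}$. Call a representation $x=\gamma(s)+z$ *admissible* if
$$-1\le s\le S+(\ln2)/K,\qquad\|z\|\le r,\qquad\langle z,\ell(s)\rangle=0.$$
Choose $\rho\in(0,B]$ so small that $h_1=4\rho/\delta$ satisfies $h_1\le\min\{h_0,(\ln2)/K\}$ and $2\rho+Lh_1\le r$. Let $U$ be the open $\rho$-neighborhood of $\gamma([0,S])$.

If $x\in\overline U$, then $\|x-\gamma(s_0)\|\le2\rho$ for some $s_0\in[0,S]$. By (2.4) and (2.5), the function $s\mapsto\langle x-\gamma(s),\ell(s)\rangle$ is nonnegative at $s_0-h_1$ and nonpositive at $s_0+h_1$. A zero between these points gives an admissible representation of $x$.

Now let $x=\gamma(s)+z$ and $x'=\gamma(s')+z'$ be admissible, with $h=s'-s\ge0$. Write
$$\Delta=\gamma(s')-\gamma(s),\qquad\zeta=z'-z,\qquad d=x'-x=\Delta+\zeta.$$
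We claim that
$$\|\Delta+\lambda\zeta\|\ge(1-2\iota)\|\Delta\|,\quad0\le\lambda\le1. \tag{2.6}$$
If $h\ge h_0$, this follows from $\|\zeta\|\le2r\le\iota\|\Delta\|$. If $h<h_0$, it follows from (2.5) and
$$|\langle\zeta,\ell(s)\rangle|=|\langle z',\ell(s)-\ell(s')\rangle|\le2rh/h_0\le\iota\|\Delta\|.$$
In particular, $d=0$ forces $h=0$, so admissible representations are unique.

**Step 3.** We define $T$ and show that it is nonexpansive. Put $w(s)=e^{-Ks}$ and $\beta(s)=w(s)-w(S)$, with $w(\infty)=0$. Then $|\beta(s)|\le w(s)$ for admissible $s$. Define
$$Ax=\Lambda w(s)z-\beta(s)b(s),\qquad T=I-\epsilon_0A,$$
where $\epsilon_0>0$ is chosen below.

Keep the notation of Step 2, assume $d\ne0$, and put $a=Ax'-Ax$ and $\mu=1-e^{-Kh}$. Then
$$a=w(s)\big[\Lambda\zeta-\Lambda\mu z'+\mu b(s)\big]+\beta(s')\big(b(s)-b(s')\big).$$
Since $he^{-Kh}\le\mu/K$, this can be written as
$$a=w(s)\big[\Lambda\zeta+\mu(b(s)+E)\big],\qquad\|E\|\le\Lambda r+L/K\le\delta/4. \tag{2.7}$$
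By (2.4),
$$\frac{\|\Delta\|}{2L}\le\mu\le\frac{K\|\Delta\|}\delta.$$
By (2.6), $\|\Delta\|\le2\|d\|$ and $\|\zeta\|\le3\|d\|$. Therefore
$$\|a\|\le(3\Lambda+6K/\delta)\,w(s)\|d\|. \tag{2.8}$$
Note also that $\langle\zeta,j(d)\rangle=\|d\|-\langle\Delta,j(d)\rangle\ge\|d\|-\|\Delta\|$.

Suppose first that $\|\zeta\|\le\theta\|\Delta\|$. The choice of $\theta$ and (2.4) give $\langle b(s)+E,j(d)\rangle\ge\delta/2$. Using (2.6) and (2.7), we get
$$\frac{\langle a,j(d)\rangle}{w(s)}\ge-2\iota\Lambda\|\Delta\|+\frac{\delta}{4L}\|\Delta\|\ge\frac{\delta}{8L}\|\Delta\|\ge\frac\delta{12L}\|d\|.$$

Suppose next that $\|\zeta\|>\theta\|\Delta\|$, and put $m=\max\{\|d\|,\|\Delta\|\}$. Since $m\le\|\Delta\|+\|\zeta\|$, we have $\|\zeta\|\ge\theta m/2$. By (2.6) and the choice of $\omega$,
$$(1-\omega/2)\|\Delta\|\le\|\Delta+\zeta/2\|\le(1-\omega)m.$$
Hence $m=\|d\|$ and $\|\Delta\|\le(1-\omega/2)\|d\|$. Thus
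$$\frac{\langle a,j(d)\rangle}{w(s)}\ge\frac{\Lambda\omega}2\|d\|-\frac{3K}\delta\|d\|=\|d\|.$$

In both cases, (2.8) and $w(s)\le e^K$ yield $\langle a,j(d)\rangle\ge c\|a\|$ and $\|a\|\le C\|d\|$, with positive constants independent of $x$ and $x'$. Choose $\epsilon_0$ with $\varrho(\epsilon_0C)\le c$. Then (2.1) gives $\|Tx'-Tx\|=\|d-\epsilon_0a\|\le\|d\|$.

**Step 4.** We verify (i)–(iii). For $0<s<S$,
$$T\gamma(s)=(1+t(s))\gamma(s),\qquad t(s)=\frac{\epsilon_0\beta(s)}{Rg(s)}.$$
The function $t(s)$ is continuous and decreases strictly from $\infty$ to $0$. With Lemma 2.1, this proves (i). Since $\gamma(s+\frac32)=\frac32Rv+\xi(s)$ for $s\ge\frac12$, it also proves (ii). If $S=\infty$, then $Ax=0$ means $\Lambda z=b(s)$. This is impossible, because $\|\Lambda z\|\le\delta/8$ and $\|b(s)\|\ge\delta$. □

## 3. Convergence and fluctuations of paths

In Theorems 3.1 and 3.4, the following hypotheses are in force:

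- $D$ is an arbitrary nonempty subset of $X$;
- $T:D\to X$ is pseudocontractive and $G:D\to X$ is $\eta$-strongly accretive;
- $\{x_t\}$ satisfies (1.1) on a set of positive parameters with infimum $0$;
- $\Gamma=\sup_t\|Gx_t\|<\infty$.

By (2.2), the path is then bounded. We begin with its convergence.

**Theorem 3.1.** *If $X$ is uniformly smooth and stable, then $x_t$ converges strongly to a point $\widetilde x$ as $t\to0$. If, in addition, $D$ is closed and $T$ and $G$ are continuous, then $\widetilde x$ is the unique fixed point of $T$ satisfying*
$$\langle G\widetilde x,\ J(\widetilde x-z)\rangle\le0,\quad\forall z\in Fix(T). \tag{3.1}$$

*Proof.* Put $\Phi(t,s)=\langle Gx_t,J(x_t-x_s)\rangle$. Fix a free ultrafilter on $\mathbb N$ and two parameter sequences $t_n\to0$ and $s_m\to0$. Limits in $n$ and $m$ are taken along the ultrafilter.

**Step 1.** We show that $\lim_n\lim_m\|x_{t_n}-x_{s_m}\|=0$. By (2.3), $\limsup_{s\to0}\Phi(t,s)\le0$ for each fixed $t$. Hence
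$$\lim_n\lim_m\Phi(t_n,s_m)\le0,\qquad\lim_m\lim_n\Phi(s_m,t_n)\le0.$$
By uniform smoothness, $\Phi(s_m,t_n)$ is the limit as $h\to0$, uniformly in $m$ and $n$, of
$$\frac{\|x_{s_m}+hGx_{s_m}-x_{t_n}\|^2-\|x_{s_m}-x_{t_n}\|^2}{2h}.$$
By stability, the two iterated limits of this quotient agree. The same is therefore true of $\Phi(s_m,t_n)$. Since $\Phi(t,s)+\Phi(s,t)\ge\eta\|x_t-x_s\|^2$, the claim follows.

**Step 2.** We identify the limit. By Step 1, $\{x_{s_m}\}$ is Cauchy along the ultrafilter, with some limit $\widetilde x$. Again by Step 1, $\widetilde x$ is a cluster point of $\{x_{t_n}\}$ for every sequence $t_n\to0$. Thus $x_t\to\widetilde x$.

Under the additional assumptions, $\|x_t-Tx_t\|\le t\Gamma$ gives $\widetilde x\in Fix(T)$. For $z\in Fix(T)$, pseudocontractivity gives $\langle Gx_t,J(x_t-z)\rangle\le0$, and (3.1) follows on letting $t\to0$. Adding the inequalities for two solutions of (3.1) proves uniqueness. □

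**Corollary 3.2.** *Let $X$ be uniformly smooth and stable, for example $X=L^p$ with $1<p<\infty$. Let $U$ be bounded and open, let $u\in U$, and let $T:\overline U\to X$ be a continuous pseudocontractive mapping satisfying (1.3). Then the path with $G=I-u$ exists for all $t>0$ and converges strongly to a fixed point of $T$ as $t\to0$.*

*Proof.* Existence of the path is a standard continuation argument (compare [15]), which we recall. Put $B_t=I-T+t(I-u)$, so that $\|B_tx-B_ty\|\ge t\|x-y\|$. Suppose that the closed ball of radius $r$ about $x$ lies in $U$. Its image under $B_t$ is closed, and the image of its interior is open by Lemma 2.2. The image of its boundary misses the open ball of radius $tr$ about $B_tx$. By connectedness, that open ball lies in $B_t(U)$.

It follows that $\{t>0:0\in B_t(U)\}$ is open and, on taking $x=u$, that it contains all large $t$. By (2.2) and (1.3), this set is also closed in $(0,\infty)$. So the path exists, and Theorem 3.1 applies. □

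Uniform convexity cannot replace stability, even for a polynomial norm close to the Hilbert norm.

**Theorem 3.3.** *For every $\epsilon>0$, the space $\ell^2$ has a $(1+\epsilon)$-equivalent norm with the following properties.*

(i) *The norm is uniformly convex and uniformly smooth, and its sixth power is a polynomial.*

(ii) *There are a bounded connected open set $U\ni0$ and a mapping $T:\overline U\to\ell^2$, nonexpansive in this norm, that satisfies (1.3) with $u=0$ and has no fixed point. Its path with $G=I$ exists for all $t>0$ and has no strong cluster point as $t\to0$.*

*Proof.* **Step 1.** We construct the norm. Let $|\cdot|$ be the Hilbert norm of $X=\mathbb R\oplus\ell^2(\mathbb Z)$. The formula
$$q(y)=\sum_{k<l}y_k^2y_l^2(y_l-y_k)$$
defines a continuous homogeneous polynomial of degree five on $\ell^2(\mathbb Z)$. For small $\nu>0$, put
$$\|(r,y)\|^6=(r^2+|y|^2)^3+\nu\,r\,q(y).$$
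The function $\|\cdot\|^2$ is even and homogeneous of degree two, and $\|x\|=(1+O(\nu))|x|$. The polynomial $rq(y)$ and its first two derivatives are bounded on the Hilbert unit sphere. Hence the Hessian of $\|\cdot\|^2$ is $2I+O(\nu)$, uniformly on $X\setminus\{0\}$. For small $\nu$, the $C^1$ function $\|\cdot\|^2$ is therefore convex and satisfies
$$|z|^2\le\|x+z\|^2+\|x-z\|^2-2\|x\|^2\le3|z|^2.$$
So $\|\cdot\|$ is a norm satisfying (i). For the unit vector $v=(1,0)$ and $y\ne0$, differentiation in $r$ gives
$$\langle v,\ j(0,y)\rangle=\frac{\nu\,q(y)}{6|y|^5}. \tag{3.2}$$

**Step 2.** We construct a bounded curve. Let $Q$ be the quadratic B-spline, that is, the threefold convolution of the indicator function of $[-\frac12,\frac12]$. It is even, is nonincreasing on $[0,\infty)$, vanishes outside $(-\frac32,\frac32)$, and has a Lipschitzian derivative. Moreover,
$$\sum_kQ(s-k)=1,\qquad\sum_kkQ(s-k)=s.$$
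Put $y(s)=(Q(s-k))_{k\in\mathbb Z}$ and $\xi(s)=(0,y(s)-y(0))$ for $s\ge0$.

Let $s<s'$, $d=y(s')-y(s)$ and $m=(s+s')/2$. Then $d_k\le0$ for $k\le m$ and $d_k\ge0$ for $k\ge m$. Hence $d=\mu(b-a)$, where $\mu>0$ and $a,b$ are probability vectors with at most three nonzero entries each, the support of $a$ lying to the left of that of $b$.

If $s'-s\ge3$, then $\mu=1$. Otherwise $s'-s=\sum_k(k-m)d_k\le6\mu$. Thus
$$\mu\ge\tfrac16\min\{1,s'-s\},\qquad\tfrac23\mu^2\le|d|^2\le2\mu^2. \tag{3.3}$$

**Step 3.** We show that $\xi$ is ascending. The pairs of indices with one member in each support contribute to $q(b-a)$ the amount
$$\sum_ka_k^2\sum_lb_l^3+\sum_ka_k^3\sum_lb_l^2\ge\frac2{27}.$$
For $k\ne l$ we have $a_ka_l|a_k-a_l|\le1/(6\sqrt3)<1/10$, and also $\sum_{k<l}a_ka_l\le1/3$. So the pairs inside the support of $a$ contribute at most $1/30$ in absolute value. The same holds for $b$. Therefore
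$$q(b-a)\ge\frac2{27}-\frac1{15}=\frac1{135}.$$
By (3.2) and (3.3), $\xi$ is $\kappa$-ascending on $[0,\infty)$ for some $\kappa>0$. Lemma 2.6 supplies $U$ and $T$. A strong cluster point of the path would be a fixed point of $T$, so there is none. □

We next count the jumps in $L^p$. Neither $T$ nor $G$ needs to be continuous.

**Theorem 3.4.** *Let $X=L^p$ with $1<p<\infty$. Then, for every $\varepsilon>0$,*
$$N_\varepsilon\le\exp\Big(\frac{C_p\,\Gamma}{\eta\,\varepsilon}\Big).$$

*Proof.* Suppose that the path makes $N\ge1$ jumps, and choose $M$ with $2^{M-1}\le N<2^M$. List the endpoints of the first $2^{M-1}$ jumps in order as $z_1,\dots,z_{2^M}$, and put $g_k=Gz_k$. By (2.2),
$$\int(g_k+g_l)\,\varphi(z_l-z_k)\ge\eta\|z_l-z_k\|^p,\quad k<l.$$
For a dyadic block $E\subset\{1,\dots,2^M\}$, define
$$V(E)=\inf_{y\in L^p}\frac1{|E|}\sum_{k\in E}\|z_k-y\|^p.$$
Lemma 2.5 gives
$$\eta\sum_{k,l\in E,\ k<l}\frac{\|z_l-z_k\|^p}{l-k}\le C_p\,\Gamma\,|E|\,V(E)^{1/p'}. \tag{3.4}$$
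Let $V_m$ be the mean of $V(E)$ over the dyadic blocks of length $2^m$. Then
$$(\varepsilon/2)^p\le V_1\le V_2\le\dots\le V_M.$$

**Step 1.** We show that
$$V_1+\dots+V_m\le KV_m^{1/p'},\qquad\text{where }K=C_p\Gamma/\eta. \tag{3.5}$$
Let a dyadic block $E$ have halves $E^-$ and $E^+$, and let $W$ be the mean of $\|z_l-z_k\|^p$ over $E^-\times E^+$. By the triangle inequality, the corresponding mean over $E^+\times E^+$ is at most $2^pW$. Averaging over the choices $y=z_l$, $l\in E^+$, gives $V(E)\le2^pW$. Hence
$$\sum_{k\in E^-,\ l\in E^+}\frac{\|z_l-z_k\|^p}{l-k}\ge\frac{|E|W}4\ge2^{-p-2}|E|V(E).$$
Every pair $k<l$ is split in this way by exactly one dyadic block. Sum (3.4) over the blocks of length $2^m$, divide by $2^M$, and use Jensen's inequality. This proves (3.5).

**Step 2.** We bound $M$. For $k\ge0$, let $n_k$ be the number of indices $m$ with $2^{k-1}\varepsilon\le V_m^{1/p}<2^k\varepsilon$. If $n_k>0$, then (3.5) at the largest such index gives
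$$n_k(2^{k-1}\varepsilon)^p\le K(2^k\varepsilon)^{p-1}.$$
Thus $M=\sum_kn_k\le2^{p+1}K/\varepsilon$. Since $N<2^M$, the theorem follows. □

If $G=I$ and $\|x_t\|\le R$, Theorem 3.4 gives $N_\varepsilon\le\exp(C_pR/\varepsilon)$. In a Hilbert space, (2.2) yields the classical inequality
$$\|x_s-x_t\|^2\le\|x_s\|^2-\|x_t\|^2,\quad s<t,$$
and hence $N_\varepsilon\le(R/\varepsilon)^2$. For every other $p$, exponential growth does occur.

**Theorem 3.5.** *Let $1<p<\infty$ and $p\ne2$, and let $R/\varepsilon$ be sufficiently large in terms of $p$. Then there are a connected open set $U\ni0$, contained in the ball of radius $R$ about $0$ in $L^p[0,1]$, and a nonexpansive mapping $T:\overline U\to L^p[0,1]$ satisfying (1.3) with $u=0$, whose path with $G=I$ has*
$$N_\varepsilon\ge\exp(c_pR/\varepsilon).$$

*Proof.* Let $\Psi_0$ be the continuous $1$-periodic function with $\Psi_0(0)=0$ and $\Psi_0'=1_{(0,1/3)}-\frac13$ almost everywhere on $(0,1)$. Put
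$$\Psi=\operatorname{sgn}(p-2)\Psi_0,\qquad k(h)=\int_0^1\varphi\big(\Psi(\theta+h)-\Psi(\theta)\big)\,d\theta.$$
The function $k$ is continuous, odd and $1$-periodic, and $|k(h)|\le|h|^{p-1}$.

**Step 1.** We show that $k>0$ on $(0,\frac12)$ and that $k(h)\ge c_ph^{p-1}$ on $(0,\frac16]$. Fix $h\in(0,\frac12)$, and put $b=h/3$ and $m=\min\{h,\frac13\}$. Then $m>2b$.

For uniformly distributed $\theta$, let $Z=\Psi_0(\theta+h)-\Psi_0(\theta)$. Then $Z+b$ is the overlap of two arcs of lengths $h$ and $\frac13$ on $\mathbb R/\mathbb Z$. So the law of $Z$ consists of an atom at $-b$, the density $2$ on $(-b,m-b)$, and an atom of mass $|h-\frac13|$ at $m-b$.

The odd function $\varphi(z)-b^{p-2}z$ vanishes at $\pm b$, and $\mathbb EZ=0$. Hence
$$\mathbb E\varphi(Z)=\mathbb E\big[Z(Z^{p-2}-b^{p-2});\ Z>b\big],$$
which has the sign of $p-2$. For $h\le\frac16$, the atom at $2b$ has mass at least $\frac16$, which gives the lower bound.

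**Step 2.** We show that $F(\tau)=\int_0^\tau k(h)\,dh/h$ satisfies
$$c_p\min\{1,\tau\}^{p-1}\le F(\tau)\le C_p\tau^{p-1},\quad\tau>0. \tag{3.6}$$
The upper bound is immediate. On each interval $[n,n+1]$, $n=0,1,\dots$, the function $F$ first increases and then decreases. Moreover,
$$F(n+1)-F(n)=\int_0^{1/2}k(h)\Big(\frac1{n+h}-\frac1{n+1-h}\Big)dh>0.$$
Thus $F\ge F(1)>0$ on $[\frac12,\infty)$. Step 1 gives the lower bound on $(0,\frac12]$.

**Step 3.** We construct a long ascending curve. Let $M$ be large. Let $\Omega$ be the disjoint union of $[0,1]$ and $[0,1]\times[0,M]$, each carrying Lebesgue measure normalized to mass $\frac12$. Then $L^p(\Omega)$ is isometric to $L^p[0,1]$. On the two pieces, define
$$\zeta(s)(\theta)=\cos(\pi s+2\pi\theta),\qquad\zeta(s)(\theta,\sigma)=\Psi(\theta+e^{-\sigma}s).$$
Put $S=\lfloor e^{M/2}\rfloor$ and $\xi(s)=\zeta(s)-\zeta(0)$ for $0\le s\le S$. Then $\|\xi\|\le2$, and $\xi$ is of class $C^1$ in $L^p$ by dominated convergence.

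Let $d=\xi(s+\tau)-\xi(s)$ with $0<\tau\le S$. On the first piece, $d$ has a symmetric distribution. Therefore
$$\int_\Omega\varphi(d)=\frac1{2M}\int_0^Mk(e^{-\sigma}\tau)\,d\sigma=\frac{F(\tau)-F(e^{-M}\tau)}{2M}.$$
Since $e^{-M}\tau\le e^{-M/2}\min\{1,\tau\}$, it follows from (3.6) that, for large $M$,
$$\|d\|^{p-1}\ge\int_\Omega\varphi(d)\ge\frac{c_p}M\min\{1,\tau\}^{p-1}.$$
Also $|d|\le\pi\min\{1,\tau\}$ pointwise, so
$$\langle1,j(d)\rangle=\|d\|^{1-p}\int_\Omega\varphi(d)\ge\frac{c_p}M.$$
Thus $\xi$ is $(c_p/M)$-ascending, with $v$ the constant function $1$.

**Step 4.** We count the jumps. The first piece of $\Omega$ gives $\|\xi(s+1)-\xi(s)\|\ge2/\pi>\frac12$. Lemma 2.6 therefore produces a nonexpansive mapping, with domain in a ball of radius $C_pM$, whose path makes at least $S-3$ jumps of size $\frac12$. Rescale by the factor $2\varepsilon$ and choose $M=R/(2C_p\varepsilon)$. Since $S-3\ge e^{M/4}$ for large $M$, the proof is complete. □

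**Remark 3.6.**

(1) For uniformly smooth stable spaces, Theorem 3.1 and Corollary 3.2 remove convexity of the domain from the convergence theorems of [17, 19] and the Leray–Schauder theorems of [4, 16]. Theorem 3.3 shows that it cannot be removed in general. We do not claim that stability is necessary.

(2) If $C$ is the whole space and $r_t=r$, then (1.2) is a path of $T_r$ with parameter $t/(1-t)$ and $G=I-f$, where $f=\gamma V+(I-\mu F)T_r$. This $f$ is a contraction under the hypotheses of [8], so Theorems 3.1 and 3.4 apply to that case.

(3) Theorem 3.4 gives a simple rate of metastability in $L^p$. Let $\{t_n\}$ be nonincreasing, let $g:\mathbb N\to\mathbb N$, and put $n_0=0$ and $n_{m+1}=n_m+g(n_m)$. For some $m\le\exp(C_p\Gamma/(\eta\varepsilon))$ we have
$$\|x_{t_k}-x_{t_l}\|<\varepsilon,\quad\forall k,l\in[n_m,\ n_m+g(n_m)],$$
since otherwise there would be too many jumps. The rates in [11, 21] cover more general spaces, but assume convex domains.

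(4) The domains in Theorem 3.5 are thin tubes. We leave open whether $N_\varepsilon$ grows only polynomially in $R/\varepsilon$ for continuous pseudocontractive self-mappings of closed convex subsets of $L^p$, $p\ne2$.
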